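\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}

\title{Beyond Cram\'er--Rao: Exact Efficiency Bounds for Conditionally Parametric Models with Rough Nuisance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial estimators can attain the Cram\'er--Rao bound when the nuisance function is smooth relative to the dimension of its argument. We determine what replaces this bound when it is not. We study smooth, identified parametric models in which some parameters are unknown $p$-H\"older functions of covariates with intrinsic dimension $d$. The target is a constant parameter, or the average of a smooth function of the parameters. Under rank conditions, and unless $d/(2p)\in\{2,3,\dots\}$, the local asymptotic minimax variance equals a semiparametric Bhattacharyya bound of order $k=\max\{1,\lfloor d/(2p)\rfloor\}$. The best attainable variance is thus a step function of smoothness, which can jump only at $p=d/4,d/6,d/8,\dots$. An estimator tuned to $p$ and $d$ attains it, with no smoothness or positivity condition on the covariate density. When the bound is infinite, no estimator is locally uniformly root-$n$ consistent. The same bounds govern black-box first stages with a given sup-norm accuracy, so that higher-order Neyman orthogonality is necessary in these models.
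\end{abstract}

\section{Introduction}

Many semiparametric models become parametric once a vector of covariates is held fixed. One observes $n$ iid copies of $(Z,Y)$ with
\begin{equation}\label{eq:model}
Z\sim Q,\qquad Y\mid Z\ \sim\ f(\,\cdot\,;\beta,\alpha(Z)),
\end{equation}
where the family $f$ is known, while the vector $\beta$, the vector-valued function $\alpha$ and the law $Q$ are not. Following \citet{SW}, we call such models \emph{conditionally parametric}. The goal is to estimate
\begin{equation}\label{eq:target}
\tau=\E\,\phi(\beta,\alpha(Z))
\end{equation}
for a known smooth $\phi$. This covers the components of $\beta$ as well as average effects.

\citet{Metzger} develops a general theory of estimators defined by saddle points, and explains their accuracy by the Neyman orthogonality that the adversary provides. His Corollary 4.2.1 states that a generative adversarial estimator of $\beta$ attains the Cram\'er--Rao bound. Its conditions include orthogonal scores and $p>4d$, where $p$ is the smoothness of the unknown functions and $d$ is their intrinsic dimension. Flexible estimators are most needed when $d$ is large relative to $p$. What is the smallest attainable variance then, and how much orthogonality does it take?

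It has long been known that the classical information bound can be unattainable \citep{RB}. \citet{RR} therefore called for an asymptotic theory appropriate to the curse of dimensionality. For several leading functionals the picture is a dichotomy: the classical bound is attained if $p>d/4$, and the root-$n$ rate is lost if $p<d/4$ \citep{BR,BM,R08,R09,LMNR}. Recent work refines the slower rates \citep{DMRW}. The dichotomy is not universal, however. In Gaussian regression with known variance, $\int\alpha^2$ remains root-$n$ estimable below the threshold \citep{ES}.

A second literature constructs moment functions that are insensitive to the nuisance up to order $k$. In likelihood models they are obtained by projecting on the higher-order scores of \citet{Bhat}; see \citet{SM}, \citet{WL} and especially \citet{BJW}. \citet{MSZ} show that such moments tolerate first-stage errors of size $o(n^{-1/(2k+2)})$, and \citet{CS} develop higher-order corrections for nonlinear functionals of a regression. Lower bounds for black-box first stages concern rates for particular functionals \citep{BKW,JMS,GYCF}. Higher-order orthogonality generally increases the variance. To our knowledge, it has not been determined when this increase is unavoidable.

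We answer this question for model \eqref{eq:model}. Let $V_k$ be the smallest variance of an influence function that is orthogonal to order $k$. Then $V_1\le V_2\le\cdots$, and $V_1$ is the classical bound. For smooth, identified families that satisfy rank conditions, and for $d/(2p)\notin\{2,3,\dots\}$, we prove that
\begin{equation}\label{eq:main}
\text{local asymptotic minimax variance}=V_k,\qquad k=\max\Big\{1,\Big\lfloor\frac d{2p}\Big\rfloor\Big\}.
\end{equation}
Bhattacharyya's bounds were designed for unbiased estimators in finite samples, and in regular parametric models they coincide asymptotically with the Cram\'er--Rao bound. By \eqref{eq:main}, each of them is the exact asymptotic bound over \emph{all} estimators on its own range of smoothness. We make three contributions.
\begin{enumerate}
\item We show that no estimator has local minimax variance below $V_k$ when $kp<d/2$. This needs only a smooth family and covariates that are at least $d$-dimensional.
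\item Under identification and rank conditions, we construct an estimator with asymptotic variance $V_k$ when $(k+1)p>d/2$. The result is uniform over covariate laws on a set of dimension at most $d$. The estimator uses local polynomials and is tuned to $p$ and $d$.
\item We show that $V_k$ is also the exact bound, under the same rank conditions, when $\alpha$ has no smoothness but is known to a sup-norm accuracy between $n^{-1/(2k)}$ and $n^{-1/(2k+2)}$.
\end{enumerate}

The orthogonal moments that we use are those of the literature above. Our lower bound builds on the random perturbations of \citet{BM}, \citet{LNS} and \citet{R09}. To obtain a constant in addition to a rate, we move the law of the perturbation along a path and bound the Fisher information of that path sharply. Our estimator combines undersmoothed fits on disjoint samples \citep{NR} with the generalized jackknife \citep{SGO}. \citet{KL} use independent first-stage estimates for bias reduction in a related way.

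Section \ref{sec:examples} introduces three examples. Section \ref{sec:theory} states the general results, and Section \ref{sec:application} evaluates them in the examples. Definitions, supporting lemmas and the longer proofs are in the Appendix.

\section{Examples}\label{sec:examples}

\subsection{Averages of a Regression Function}\label{ex:reg}
Let $Y\mid Z$ be Gaussian with mean $\alpha(Z)$ and known variance, Poisson with mean $\alpha(Z)$, or binomial with $M$ trials and success probability $\alpha(Z)$. There is no $\beta$, and $\tau=\E\phi(\alpha(Z))$. For instance, let $M=1$ and let $Y$ label an observation as real or generated. With $\phi(u)=u\log u+(1-u)\log(1-u)$, the target is the expected log-likelihood of the best discriminator.

\subsection{A Parameter with Orthogonal Scores}\label{ex:var}
Given $Z$, let $Y$ consist of $M\ge2$ independent $N(\alpha(Z),\beta)$ measurements, and let $\tau=\beta$. The scores for $\beta$ and $\alpha$ are orthogonal, as in Metzger's corollary. Classical theory therefore assigns no cost to not knowing $\alpha$.

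\subsection{Randomized Dose--Response Experiments}\label{ex:logit}
A dose $X$ is drawn independently of $Z$ from $M\ge2$ distinct values, with known positive probabilities. A binary response $O$ has success probability
\[
\pi=\frac{1}{1+\exp(-\beta X-\alpha(Z))}.
\]
Here $Y=(X,O)$ and $\tau=\beta$. Randomization removes confounding. We will see that it does not remove the need for smoothness, and that the amount needed depends on $M$.

\section{General Theory}\label{sec:theory}

\paragraph{Roadmap.} Subsection \ref{sub:bounds} defines $V_k$ as the value of a game and lists our assumptions. Subsections \ref{sub:lower} and \ref{sub:upper} give the lower bound and the estimator, and Subsection \ref{sub:exact} combines them. Subsection \ref{sub:black} treats black-box first stages.

\paragraph{Notation.} The covariate lies in $[0,1]^D$. The density $f(y;\xi)$, taken with respect to a $\sigma$-finite measure $\nu$, is indexed by $\xi=(\beta,u)$ in an open set $\Xi\subset\R^b\times\R^r$. We allow $b=0$, in which case everything involving $\beta$ is omitted. We write $\E_\xi$ for expectation under $f(\cdot;\xi)$. A distribution of the data is a triple $P=(\beta,\alpha,Q)$ such that $(\beta,\alpha(z))$ stays in a compact subset of $\Xi$. Its expectation and variance are $\E$ and $\V$, and the sample average is $\E_n$. Inside these operators, functions of $\xi$ are evaluated at $(\beta,\alpha(Z))$ unless indicated otherwise. We write $a\lesssim a'$ for $a\le Ca'$ with a constant $C$.

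The normalized minimax risk of a set of distributions is
\[
\cR_n(\mathcal P)=n\,\inf_{\widehat\tau}\sup_{P\in\mathcal P}\E(\widehat\tau-\tau)^2 .
\]
The neighborhood $\cN_\rho$ of $P_*=(\beta_*,\alpha_*,Q_*)$ consists of all $P$ with
\begin{equation}\label{eq:nbhd}
|\beta-\beta_*|<\rho,\qquad\|\alpha-\alpha_*\|_{\mathcal H^p}<\rho,\qquad\|dQ/dQ_*-1\|_\infty<\rho .
\end{equation}
The H\"older norm and the notions of dimension are given in Definitions \ref{def:holder} and \ref{def:dim}.

\subsection{Orthogonality of Order $k$}\label{sub:bounds}

We assume throughout:
\begin{itemize}[leftmargin=*]
\item A1: The function $\phi$ is $C^\infty$ on $\Xi$. The density $f$ is positive and $C^\infty$ in $\xi$. For every compact $K\subset\Xi$, multi-index $\gamma\ne0$ and $q\ge1$,
\[
\int\sup_{\xi\in K}f(y;\xi)\,\Big(1+\sup_{\xi\in K}|\partial_\xi^\gamma\log f(y;\xi)|\Big)^q\,d\nu(y)<\infty .
\]
\end{itemize}
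Fix $k\ge1$, and define
\[
S_\beta=\frac{\partial_\beta f}{f},\qquad S_\gamma=\frac{\partial_u^\gamma f}{f},\qquad S=(S_\gamma)_{1\le|\gamma|\le k},\qquad\Phi=(\partial_u^\gamma\phi)_{1\le|\gamma|\le k}.
\]
The \emph{efficiency bound of order $k$} is
\begin{equation}\label{eq:Vk}
V_k(P)=\V[\phi]+\sup_{\zeta,a}\Big\{2\,\E\big[\zeta^\top\partial_\beta\phi+a(Z)^\top\Phi\big]-\E\big(\zeta^\top S_\beta+a(Z)^\top S\big)^2\Big\},
\end{equation}
where $\zeta$ ranges over $\R^b$ and $a$ over bounded measurable functions. It is nondecreasing in $k$ and may be infinite. For $k=1$ it is the usual semiparametric bound.

For attainability we will use three further conditions.
\begin{itemize}[leftmargin=*]
\item A2: Distinct points of $\Xi$ give distinct distributions, and the Fisher information for $\xi$ is nonsingular on $\Xi$.
\item A3: The matrix $\Gamma(\xi)=\E_\xi[SS^\top]$ has constant rank on $\Xi$, and its range contains $\Phi(\xi)$.
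\end{itemize}
Under A3 the pseudoinverse $\Gamma^+$ is smooth in $\xi$, and so are
\[
\lambda_k(y;\xi)=\Phi^\top\Gamma^+S,\qquad R_k(y;\xi)=S_\beta-\E_\xi[S_\beta S^\top]\Gamma^+S,\qquad m=\begin{pmatrix}\phi+\lambda_k\\ R_k\end{pmatrix}.
\]
Put $I_k=\E[R_kR_k^\top]$ and $v_k=\E[\partial_\beta\phi-\lambda_kS_\beta]$.
\begin{itemize}[leftmargin=*]
\item A4: The matrix $I_k$ is nonsingular.
\end{itemize}

\begin{lemma}\label{lem:game}
Assume A1.
\begin{itemize}
\item[i)] With the convention $\min\emptyset=\infty$,
\begin{equation}\label{eq:primal}
V_k=\V[\phi]+\min\big\{\E\lambda(Z,Y)^2:\ \E[\lambda S\mid Z]=\Phi,\ \E[\lambda S_\beta]=\E\,\partial_\beta\phi\big\}.
\end{equation}
\item[ii)] Under A3 and A4, the function $\psi_k=\phi-\tau+\lambda_k+v_k^\top I_k^{-1}R_k$ has mean zero, and
\begin{equation}\label{eq:closed}
V_k=\E\psi_k^2=\V[\phi]+\E[\Phi^\top\Gamma^+\Phi]+v_k^\top I_k^{-1}v_k .
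\end{equation}
\item[iii)] Under A3, as $u'\to u$ and uniformly for $(\beta,u)$ in compact subsets of $\Xi$,
\begin{equation}\label{eq:orth}
\E_{\beta,u}\,m(Y;\beta,u')=(\phi(\beta,u),0)+O(|u'-u|^{k+1}).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The supremum in \eqref{eq:Vk} is finite exactly when the map
\[
\zeta^\top S_\beta+a^\top S\mapsto\E[\zeta^\top\partial_\beta\phi+a^\top\Phi]
\]
is a well-defined bounded functional on this subspace of $L^2(P)$. It then equals the squared norm of the functional. The constraints in \eqref{eq:primal} say that $\lambda$ represents the functional, so i) is the Riesz representation theorem.

For ii), note that $S$ lies in the range of $\Gamma$ almost surely. Hence $\E_\xi[\lambda_kS]=\Phi$, $\E_\xi[R_kS^\top]=0$ and $\E[R_kS_\beta^\top]=I_k$. The function $\lambda_k+v_k^\top I_k^{-1}R_k$ therefore satisfies the constraints. It lies in the subspace, so it is the minimizer. The three parts of $\psi_k$ are orthogonal, which gives \eqref{eq:closed}.

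For iii), fix $u'$. At $u=u'$ the functions $u\mapsto\E_{\beta,u}m(Y;\beta,u')$ and $u\mapsto(\phi(\beta,u),0)$ agree, because scores have mean zero. By the identities just noted, so do their derivatives of order at most $k$. Taylor's theorem completes the proof.
\end{proof}

Thus \eqref{eq:Vk} and \eqref{eq:primal} are the two sides of a saddle-point problem. The statistician chooses a correction $\lambda$, and an adversary chooses directions $(\zeta,a)$ in which to test it. At $k=1$ the constraints express Neyman orthogonality.

\begin{remark}[Discussion of Assumptions]
A1 justifies differentiation under the integral, and gives all derivatives of the scores envelopes with finite moments on compact sets. It holds for smooth positive families on a finite set, and for smoothly parametrized exponential families in the interior of their natural parameter space. A3 is automatic if $\Gamma$ is nonsingular, and its range condition is automatic if $\phi$ depends only on $\beta$. For local results, $\Xi$ may be shrunk to a neighborhood of the true parameter values. If A4 fails and A3 holds, then some linear combination of the components of $\beta$ has $V_k=\infty$.
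\end{remark}

\subsection{Lower Bound}\label{sub:lower}

\begin{theorem}[Lower Bound of Order $k$]\label{thm:lower}
Assume A1, and let $Q_*$ have dimension at least $d$. Suppose that $k=1$ or $kp<d/2$. Then, for every $\rho>0$:
\begin{itemize}
\item[i)] $\liminf_n\cR_n(\cN_\rho)\ge V_k(P_*)$.
\item[ii)] If $V_k(P_*)=\infty$, then for every $T>0$,
\[
\liminf_n\ \inf_{\widehat\tau}\sup_{P\in\cN_\rho}P\big(\sqrt n\,|\widehat\tau-\tau|\ge T\big)\ge1/2 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The proof, in Appendix \ref{proof:lower}, adds to $\alpha_*$ independent bumps on cells slightly smaller than the typical distance $n^{-1/d}$ between observations. Their height $\delta$ can be almost $n^{-p/d}$. Most observations are alone in their cell, so the bumps act like unobserved heterogeneity. The $j$th moments of this heterogeneity can be moved by about $\delta^j$, and their scores are the $S_\gamma$ with $|\gamma|=j$. Whenever $\delta^j\gg n^{-1/2}$, these moments behave as additional nuisance parameters. The ordinary tangent space does not account for them. If $Q$ is known, the same proof gives the bound without the term $\V[\phi]$.
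\end{remark}

\subsection{An Estimator That Attains the Bound}\label{sub:upper}

Suppose that $(k+1)p>d/2$. By \eqref{eq:orth}, it would suffice to know $\alpha$ to accuracy about $n^{-p/d}$. The minimax rate for estimating $\alpha$ is only $n^{-p/(2p+d)}$. We therefore use estimates whose \emph{bias} is nearly $n^{-p/d}$, and remove the effect of their much larger noise by a jackknife.

Fix a compact $K\subset\Xi$. Multiply $m$ by a smooth cutoff that equals one near $K$ and has compact support in $\Xi$, so that $m$ is defined for all $\xi$. Under A2, Lemma \ref{lem:coords} gives a bounded statistic $W(Y)$ and a smooth map $H=(H_\beta,H_\alpha)$ with $H(\E_\xi W)=\xi$ on $K$. Choose $\iota>0$ and integers $J,N$ with
\begin{equation}\label{eq:tuning}
(1-\iota)\min\{1,(k+1)p/d\}>1/2,\qquad J\ge\max\{k,1/\iota\},\qquad N=\lceil n^\iota\rceil .
\end{equation}
Lemma \ref{lem:weights} uses only the covariates to produce a set $\cG$ containing all but $O(N)$ indices. For each $i\in\cG$ it gives $J$ local polynomial estimates of $\E[W\mid Z=Z_i]$,
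\[
\widehat\mu_{ij}=\sum_l w_{ijl}W(Y_l),\qquad j=1,\dots,J,
\]
computed from disjoint sets of $N$ observations other than $i$. For a nonempty $A\subset\{1,\dots,J\}$, let $\widehat\mu_{iA}$ be the average of the $\widehat\mu_{ij}$ over $j\in A$. Define
\begin{equation}\label{eq:Psi}
\Psi_n(\beta')=\frac1n\sum_{i\in\cG}\sum_{A\neq\emptyset}c_A\,m\big(Y_i;\beta',H_\alpha(\widehat\mu_{iA})\big),\qquad c_A=\frac{(-1)^{J-|A|}|A|^J}{J!}.
\end{equation}
Write $\Psi_n=(\Psi_n^0,\Psi_n^1)\in\R\times\R^b$. Let $\widehat\beta$ minimize $|\Psi_n^1|$ over the closed ball of radius $1/\log n$ around the pilot $\widetilde\beta=n^{-1}\sum_{i\in\cG}H_\beta(\widehat\mu_{i1})$. The estimator $\widehat\tau$ is $\Psi_n^0(\widehat\beta)$, truncated at $\pm(1+\max_K|\phi|)$.

\begin{theorem}[Uniform Attainment]\label{thm:upper}
Assume A1--A3 and $(k+1)p>d/2$. Fix $C<\infty$ and a set $\mathcal Z$ of dimension at most $d$. Let $\mathcal P$ consist of all $P$ such that $(\beta,\alpha(z))\in K$ for all $z$, $\|\alpha\|_{\mathcal H^p}\le C$, $Q(\mathcal Z)=1$, and the eigenvalues of $I_k$ are at least $1/C$. Then
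\[
\sup_{P\in\mathcal P}\ n\,\E\big(\widehat\tau-\tau-\E_n\psi_k\big)^2\to0 .
\]
Hence $n\,\E(\widehat\tau-\tau)^2\to V_k(P)$ uniformly on $\mathcal P$, and $\sqrt n(\widehat\tau-\tau)\overset d\to N(0,V_k(P))$ at each $P\in\mathcal P$.
\end{theorem}

The proof is in Appendix \ref{proof:upper}. The law $Q$ need not have a density, and the estimator does not use the set $\mathcal Z$.

\subsection{The Exact Efficiency Bound}\label{sub:exact}

\begin{theorem}[Exact Local Minimax Variance]\label{thm:exact}
Let $p,d>0$ with $d/(2p)\notin\{2,3,\dots\}$, and let $k=\max\{1,\lfloor d/(2p)\rfloor\}$. Assume A1--A3, and A4 at $P_*$. Suppose that $\|\alpha_*\|_{\mathcal H^p}<\infty$ and that $Q_*$ has dimension $d$. Then for all sufficiently small $\rho>0$,
\[
\lim_{n\to\infty}\cR_n(\cN_\rho)=\sup_{P\in\cN_\rho}V_k(P),\qquad\text{and}\qquad\lim_{\rho\downarrow0}\lim_{n\to\infty}\cR_n(\cN_\rho)=V_k(P_*).
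\]
\end{theorem}
\begin{proof}
We have $(k+1)p>d/2$, and either $k=1$ or $kp<d/2$. Near $P_*$, the quantities $I_k$, $v_k$ and \eqref{eq:closed} are continuous in the three distances in \eqref{eq:nbhd}. For small $\rho$, the set $\cN_\rho$ is therefore contained in a class covered by Theorem \ref{thm:upper}. This bounds the limit superior by $\sup_{\cN_\rho}V_k$. Every $P\in\cN_\rho$ has a covariate law of dimension $d$, and has a neighborhood of its own inside $\cN_\rho$. Theorem \ref{thm:lower}, applied at $P$, bounds the limit inferior from below by $V_k(P)$. The second claim follows by continuity.
\end{proof}

\begin{remark}
If $d/(2p)=k\in\{2,3,\dots\}$, the same argument places the local asymptotic risk between $V_{k-1}$ and $V_k$. We do not determine it at these points.
\end{remark}

\subsection{Black-Box First Stages}\label{sub:black}

Now let $(\beta_*,\alpha_*)$ be the output of a learner, such as a neural network trained on another sample, of which only the accuracy $\delta_n$ is known. This is the viewpoint of \citet{BKW}, here with accuracy measured in the sup-norm. Let $\cN_n^\infty$ be defined by \eqref{eq:nbhd} with $\rho=\delta_n$ and with $\|\cdot\|_\infty$ in place of the H\"older norm. The functions $\alpha_*$ and $\alpha$ need only be measurable.

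\begin{theorem}[Necessity of Higher-Order Orthogonality]\label{thm:black}
Assume A1, and let $Q_*$ have no atoms. If $\delta_n\to0$ and $\sqrt n\,\delta_n^k\to\infty$, then both conclusions of Theorem \ref{thm:lower} hold for $\cN_n^\infty$. If in addition $\sqrt n\,\delta_n^{k+1}\to0$, A3 holds, and A4 holds at $P_*$, then $\cR_n(\cN_n^\infty)\to V_k(P_*)$.
\end{theorem}

The proof is in Appendix \ref{proof:black}. By Lemma \ref{lem:game}, uniform root-$n$ consistency with a first stage slower than $n^{-1/(2k)}$ requires a solution of the order-$k$ constraints in \eqref{eq:primal}. This holds for every estimator, whether or not it is based on moment conditions.

\section{Application to Examples}\label{sec:application}

In this section $\alpha_*$ is $p$-H\"older, $Q_*$ has dimension $d$, and expectations are taken under $P_*$. All three examples satisfy A1 and A2. We say that root-$n$ estimation is \emph{possible} if $\cR_n(\cN_\rho)$ is bounded for small $\rho$, and \emph{impossible} if the conclusion of Theorem \ref{thm:lower}ii) holds.

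\subsection{Averages of a Regression Function}

\begin{proposition}
In the Gaussian and Poisson cases of Section \ref{ex:reg}, write $\sigma^2(u)$ for the variance of $Y$ when its mean is $u$. Then A3 holds for every $k$, and
\[
V_k=\V[\phi(\alpha_*)]+\sum_{j=1}^k\frac{\E\big[\sigma^{2j}(\alpha_*)\,\phi^{(j)}(\alpha_*)^2\big]}{j!}.
\]
In particular, root-$n$ estimation is possible for every $p>0$. In the binomial case it is possible if $p>d/(2M+2)$. It is impossible if $p<d/(2M+2)$ and $\phi^{(M+1)}(\alpha_*(Z))$ is not almost surely zero.
\end{proposition}
\begin{proof}
The entries of $\Gamma$ are the derivatives $\partial_s^j\partial_t^l$ at zero of
\[
\int\frac{f(y;u+s)f(y;u+t)}{f(y;u)}\,d\nu(y).
\]
In the first two cases this integral is $\exp(st/\sigma^2(u))$, so $\Gamma$ is diagonal with entries $j!/\sigma^{2j}(u)$. Now use \eqref{eq:closed}. In the binomial case it is $(1+st/(u(1-u)))^M$, so $\Gamma$ is nonsingular for $k\le M$ and Theorem \ref{thm:upper} applies with $k=M$. Since $f$ is a polynomial of degree $M$ in $u$, the score of order $M+1$ vanishes. Taking the corresponding entry of $a$ to be a large multiple of $\phi^{(M+1)}(\alpha_*)$ shows that $V_{M+1}=\infty$.
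\end{proof}

With unit Gaussian noise and $\phi=\exp$, we get $V_k=\V[e^{\alpha_*}]+\E[e^{2\alpha_*}]\sum_{j=1}^k1/j!$. The efficiency bound then jumps at every one of the points $p=d/4,d/6,\dots$. For the discriminator, where $M=1$, we recover the familiar threshold $d/4$. That threshold marks the loss of the root-$n$ rate because a Bernoulli observation has no second-order score.

\subsection{A Parameter with Orthogonal Scores}

\begin{proposition}
In Section \ref{ex:var}, the local asymptotic minimax variance for $\beta$ is $2\beta_*^2/M$ if $p>d/4$, and $2\beta_*^2/(M-1)$ if $p<d/4$.
\end{proposition}
\begin{proof}
Let $\bar Y$ be the mean of the measurements and $SS$ the sum of their squared deviations from $\bar Y$. The entries of $S$ are nonzero multiples of the Hermite polynomials in $\sqrt{M/\beta}\,(\bar Y-u)$, so A3 holds. Moreover,
\[
S_\beta=\frac{SS-(M-1)\beta}{2\beta^2}+\frac{M(\bar Y-u)^2-\beta}{2\beta^2}.
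\]
The first term is independent of $\bar Y$, and the second is a multiple of the second-order score. Thus $I_1=M/(2\beta^2)$, and $I_k=(M-1)/(2\beta^2)$ for all $k\ge2$. Theorem \ref{thm:exact} covers $p>d/4$. For $p<d/4$, combine Theorem \ref{thm:lower} at $k=2$ with Theorem \ref{thm:upper} at a large $k$.
\end{proof}

The lower bound here also holds when $Q$ is known. Orthogonal scores therefore do not protect the Cram\'er--Rao bound: no estimator extends the conclusion of Metzger's corollary locally uniformly to $p<d/4$, even though the root-$n$ rate survives.

\subsection{Randomized Dose--Response Experiments}

\begin{proposition}
In Section \ref{ex:logit}, suppose that $\beta_*\ne0$ and that all response probabilities under $P_*$ are below $1/2$. Root-$n$ estimation of $\beta$ is possible if $p>d/(2M)$ and impossible if $p<d/(2M)$. For $k<M$, conditions A3 and A4 hold near $P_*$, and
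\begin{equation}\label{eq:logit}
\frac1{V_k}=I_k=\E\Big[\min_{\deg g<k}\E\big[\pi(1-\pi)(X-g(\pi))^2\mid Z\big]\Big],
\end{equation}
where the minimum is over polynomials $g$.
\end{proposition}
\begin{proof}
We have $S_\beta=(O-\pi)X$. Since $\partial_u\pi=\pi(1-\pi)$, induction shows that the score of order $j$ is $(O-\pi)$ times a polynomial in $\pi$ of exact degree $j-1$. For $\beta\neq0$ the $M$ values of $\pi$ are distinct. So $\Gamma$ has rank $\min\{k,M\}$, and $I_k$ is given by \eqref{eq:logit}. Polynomial interpolation gives $I_M=0$, hence $V_M=\infty$.

Let $k<M$. Up to an affine transformation, $X$ equals $\log(\pi/(1-\pi))$. The $k$th derivative of this function is $(k-1)!\,[(-1)^{k-1}\pi^{-k}+(1-\pi)^{-k}]$, which has no zero on $(0,1/2)$. By Rolle's theorem, the function cannot agree with a polynomial of degree less than $k$ at $k+1$ points of that interval. Thus $I_k>0$. Apply Theorem \ref{thm:upper} with $k=M-1$ and Theorem \ref{thm:lower} with $k=M$.
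\end{proof}

A two-arm trial thus has threshold $d/4$ even though the assignment probabilities are known. Each additional dose lowers the threshold by one step.

\section{Conclusion}

In smooth conditionally parametric models that satisfy our identification and rank conditions, the ratio $d/(2p)$ determines how many orders of orthogonality an estimator needs. Away from the jump points, the Bhattacharyya bound of that order is the exact local minimax variance. Classical efficiency is the first step of this sequence, and the usual loss of the root-$n$ rate at $p=d/4$ is the case $V_2=\infty$.

We have not treated the jump points, components of $\alpha$ with different smoothness, adaptation to unknown $p$, or the rate when $V_k=\infty$. The lower bound also suggests a question about generative adversarial estimation: does a generator that adds latent noise of size $n^{-p/d}$ to its nuisance function attain $V_k$ automatically?

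\appendix
\section{Definitions}

\begin{definition}[H\"older Norm]\label{def:holder}
Let $\ell=\lceil p\rceil-1$. For a function $g$ on $[0,1]^D$,
\[
\|g\|_{\mathcal H^p}=\max_{|\gamma|\le\ell}\|\partial^\gamma g\|_\infty+\max_{|\gamma|=\ell}\sup_{z\ne z'}\frac{|\partial^\gamma g(z)-\partial^\gamma g(z')|}{|z-z'|^{p-\ell}}.
\]
For vector-valued functions, this norm and $\|\cdot\|_\infty$ are maxima over components.
\end{definition}

\begin{definition}[Intrinsic Dimension]\label{def:dim}
A set $\mathcal Z\subset[0,1]^D$ has \emph{dimension at most $d$} if it meets $O(h^{-d})$ dyadic cubes of side $h$ as $h\to0$. A law $Q$ has \emph{dimension at least $d$} if every cube of side $h$ has mass at most a constant times $h^d$. It has \emph{dimension $d$} if, in addition, it is carried by a set of dimension at most $d$. Any law with a bounded density on $[0,1]^d$, or on a compact $d$-dimensional smooth submanifold, has dimension $d$.
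\end{definition}

\section{Supporting Lemmas}

\begin{lemma}[Mean Coordinates]\label{lem:coords}
Assume A1 and A2, and let $K\subset\Xi$ be compact. There are a bounded vector-valued statistic $W$ and a compactly supported $C^\infty$ map $H$ such that $H(\E_\xi W)=\xi$ for all $\xi\in K$.
\end{lemma}
\begin{proof}
Let $K'\subset\Xi$ be compact, with $K$ in its interior. At any $\xi_0\in K'$, truncating the score for $\xi$ at a high level gives a bounded statistic whose mean has a Jacobian at $\xi_0$ close to the Fisher information. This mean is therefore a diffeomorphism near $\xi_0$. Stacking finitely many such statistics gives a mean map that is an immersion on $K'$ and separates distinct points of $K'$ at distance less than some $e>0$.

The remaining pairs of points form a compact set. Each pair, and all nearby pairs, are separated by the probability of some event. After adding finitely many indicators, $\xi\mapsto\E_\xi W$ is thus an injective immersion on $K'$, and so it embeds the interior of $K'$. Its inverse extends smoothly to a neighborhood of this embedded submanifold. Multiply the extension by a cutoff equal to one on the image of $K$.
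\end{proof}

\begin{lemma}[Local Weights for Arbitrary Designs]\label{lem:weights}
Fix $J$, $\ell$ and a set $\mathcal Z$ of dimension at most $d$. Let $z_1,\dots,z_n\in\mathcal Z$, and let $N\le n$ exceed a sufficiently large constant. There are $O(\log n)$ rounds, each consisting of disjoint groups of $(J+1)N$ indices, and a set $\cG$ containing all but $O(N)$ indices, with the following properties.
\begin{itemize}
\item[i)] Each $i\in\cG$ is assigned to one group that contains it. It has weight vectors $w_{i1},\dots,w_{iJ}$, supported on disjoint $N$-element subsets of that group which exclude $i$.
\item[ii)] $\sum_lw_{ijl}^2\lesssim1/N$, and $\sum_lw_{ijl}\,g(z_l)=g(z_i)$ for all polynomials $g$ of degree at most $\ell$.
\item[iii)] The group of $i$ lies in a cube of side $h_i\le1$, and for each fixed $\kappa>0$,
\[
\frac1n\sum_{i\in\cG}h_i^\kappa\lesssim(N/n)^{\min\{1,\kappa/d\}}\log n .
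\]
\end{itemize}
The constants do not depend on the points.
\end{lemma}
\begin{proof}
Suppose that $n'\ge2(J+1)N$ indices are unassigned. Let $h$ be the smallest of $1,\frac12,\dots,2^{-n}$ for which their points occupy at most $n'/(2(J+1)N)$ dyadic cubes of side $h$. Then $h\lesssim(N/n')^{1/d}$. In each cube, form as many disjoint groups of $(J+1)N$ unassigned indices as possible. The groups contain at least $n'/2$ indices in total.

Within a group, draw an index $i$ and disjoint $N$-element sets $F_1,\dots,F_J$ not containing $i$, uniformly at random. Let $\Pi^j$ be the least-squares projection matrix for polynomials of degree at most $\ell$ on the points indexed by $F_j\cup\{i\}$. Its trace is at most $L=\binom{\ell+D}{D}$. Given the set $F_j\cup\{i\}$, the index $i$ is uniform on it, so $\Pi^j_{ii}$ has mean at most $L/N$. By Markov's inequality, with probability at least $1/2$ we have $\Pi_{ii}^j\le2JL/N$ for all $j$. Hence at least half of the indices in the group admit sets $F_1,\dots,F_J$ with this property. Assign those indices to the group, and put
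\[
w_{ijl}=\Pi^j_{il}/(1-\Pi^j_{ii}),\qquad l\in F_j .
\]
Since $\Pi^j$ fixes polynomials, these weights reproduce them. Their squared norm is $\Pi_{ii}^j/(1-\Pi_{ii}^j)$, which is at most $4JL/N$ when $N\ge4JL$. All choices can be made measurably by taking the first admissible option in a fixed order.

Each round assigns at least a quarter of the remaining indices, so fewer than $2(J+1)N$ remain after $O(\log n)$ rounds. Put $\theta=\min\{1,\kappa/d\}$. Since $h\le1$, one round contributes at most $n'h^{\theta d}\lesssim n'(N/n')^\theta\le n(N/n)^\theta$ to $\sum_ih_i^\kappa$.
\end{proof}

For a function $g$ and points $x_1,\dots,x_J$, write $\cJ g(x)=\sum_{A\neq\emptyset}c_A\,g(\bar x_A)$. Here $\bar x_A$ is the average of the $x_j$ over $j\in A$, and $c_A$ is as in \eqref{eq:Psi}. The next identity is the classical formula for the polar form of a polynomial; see \citet{Ramshaw}.

\begin{lemma}[Polarization]\label{lem:polar}
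Let $g(x)=B[x-\mu,\dots,x-\mu]$ for a $j$-linear form $B$, where $0\le j\le J$. Then
\[
\cJ g(x)=\frac1{J!}\sum_{\sigma}B[x_{\sigma(1)}-\mu,\dots,x_{\sigma(j)}-\mu],
\]
where $\sigma$ runs over the permutations of $\{1,\dots,J\}$. In particular, $\sum_Ac_A=1$.
\end{lemma}
\begin{proof}
We have $|A|^Jg(\bar x_A)=\sum_{(l_1,\dots,l_J)\in A^J}B[x_{l_1}-\mu,\dots,x_{l_j}-\mu]$. In the alternating sum over $A$, a tuple cancels unless its entries exhaust $\{1,\dots,J\}$.
\end{proof}

\begin{lemma}[van Trees Inequality; \citealp{GL}]\label{lem:vt}
Consider a family of positive densities that are continuously differentiable in $t\in[-t_0,t_0]$, with mean-zero scores and Fisher information at most $\mathcal I$. Let $\bar\tau$ be continuously differentiable, and give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$. Then every estimator satisfies
\[
\E(\widehat\tau-\bar\tau(t))^2\ge\frac{(\E\,\bar\tau'(t))^2}{\mathcal I+\pi^2/t_0^2}.
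\]
\end{lemma}

\section{Proofs}

\subsection{Theorem \ref{thm:lower}}\label{proof:lower}

Fix $\zeta\in\R^b$, a function $a=(a_\gamma)$ with entries in $C_c^\infty(\R^D)$, and a bounded function $a_0(z)$ with mean zero under $Q_*$. With expectations under $P_*$, put
\[
\mathsf A=\E a_0^2+\E(\zeta^\top S_\beta+a^\top S)^2,\qquad\mathsf B=\E[a_0\phi+\zeta^\top\partial_\beta\phi+a^\top\Phi].
\]
Smooth functions are dense in $L^2(Q_*)$, and both expressions are continuous in $a$ for that norm. Therefore
\begin{equation}\label{eq:AB}
V_k(P_*)=\sup(2\mathsf B-\mathsf A)=\sup\mathsf B^2/\mathsf A
\end{equation}
over these directions, with $0/0=0$. Fix also $T>0$ and $\eta\in(0,1)$. Below, $o(1)$ terms are uniform in $|t|\le t_0=3T/\sqrt n$, and constants that multiply $\eta$ do not depend on $\eta$ or $T$.

\paragraph{Step 1: A path of priors.} Suppose that $k\ge2$. Choose $\epsilon>0$ with $(1+\epsilon)kp<d/2$, and set $h=n^{-(1+\epsilon)/d}$ and $\delta=h^p/\log n$. Let $q_n$ be the supremum of the $Q_*$-masses of cubes of side $h$. Then
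\begin{equation}\label{eq:scales}
h\to0,\qquad\delta\to0,\qquad nq_n\to0,\qquad\omega_n:=(\sqrt n\,\delta^k)^{-1/2}\to0 .
\end{equation}
Cover $[0,1]^D$ by a grid of cells $c$ with side $h$ and centers $z_c$. Let $\chi$ be a smooth $[0,1]$-valued function, supported inside the centered open unit cube and equal to one on a set of volume at least $1-\eta$. Put $\chi_c(z)=\chi((z-z_c)/h)$. By averaging over translations, we can place the grid so that $Q_*(\sum_c\chi_c\ne1)\le\eta$.

Let $g$ be a smooth probability density supported inside $(-1,1)^r$, and put $g_\delta(x)=\delta^{-r}g(x/\delta)$. Draw independent vectors $U_c\in[-\delta,\delta]^r$ with densities
\begin{equation}\label{eq:prior}
g_{c,t}(x)=(1-\omega_n)g_\delta(x)+\frac{\omega_n}{(2\delta)^r}+t\sum_{2\le|\gamma|\le k}(-1)^{|\gamma|}a_\gamma(z_c)\,\partial^\gamma g_\delta(x).
\end{equation}
The last term integrates to zero and is $O(t_0\delta^{-k-r})=O(\omega_n^2\delta^{-r})$. For large $n$, therefore, $g_{c,t}$ is a positive probability density on $[-\delta,\delta]^r$, and $g_{c,t}\ge(1-\omega_n)g_\delta$. The ratio $\varrho=g_\delta/g_{c,t}$ satisfies
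\begin{equation}\label{eq:ratio}
0\le\varrho\le\frac1{1-\omega_n},\qquad\E\varrho(U_c)=1,\qquad\E(\varrho(U_c)-1)^2\le\frac{\omega_n}{1-\omega_n}.
\end{equation}
With $a^{(1)}=(a_\gamma)_{|\gamma|=1}$, let $P_{t,U}$ be given by
\[
\beta_t=\beta_*+t\zeta,\qquad\alpha_{t,U}=\alpha_*+ta^{(1)}+\sum_c\chi_cU_c,\qquad dQ_t=(1+ta_0)\,dQ_* .
\]
The bumps have disjoint supports, so $\|\alpha_{t,U}-\alpha_*\|_{\mathcal H^p}=O(t_0+\delta h^{-p})\to0$. Thus every $P_{t,U}$ lies in $\cN_\rho$ for large $n$. Let $\bar P_t$ be the law of the sample, averaged over $U$.

\paragraph{Step 2: The information in the path.} Condition on the covariates, and let $n_c$ be the number of them in cell $c$. Under $\bar P_t$ the outcomes in different cells are independent. Those in cell $c$ have density $\bar L_{c,t}=\int L_{c,t}(x)g_{c,t}(x)\,dx$, where
\[
L_{c,t}(x)=\prod_{i:Z_i\in c}f\big(Y_i;\beta_t,\ \alpha_*(Z_i)+ta^{(1)}(Z_i)+\chi_c(Z_i)x\big).
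\]
Differentiate in $t$, and integrate the derivatives of $g_\delta$ in \eqref{eq:prior} by parts. This gives the exact identity
\[
\partial_t\bar L_{c,t}=\int(s+\varrho\,\tilde s)\,L_{c,t}\,g_{c,t}\,dx,\qquad s=\frac{\partial_tL_{c,t}}{L_{c,t}},\quad\tilde s=\sum_{2\le|\gamma|\le k}a_\gamma(z_c)\frac{\partial_x^\gamma L_{c,t}}{L_{c,t}}.
\]
The score of the cell is thus the conditional mean of $s+\varrho\tilde s$, evaluated at $U_c$, given the outcomes. It has mean zero. By Jensen's inequality its variance is at most $\E(s+\varrho\tilde s)^2$.

Empty cells contribute nothing. If the cell contains one observation, at $z$, then
\[
s+\tilde s=\zeta^\top S_\beta+\sum_{|\gamma|=1}a_\gamma(z)S_\gamma+\sum_{2\le|\gamma|\le k}a_\gamma(z_c)\chi_c(z)^{|\gamma|}S_\gamma .
\]
The scores are evaluated at the parameter that generated the observation, which is within $o(1)$ of $(\beta_*,\alpha_*(z))$. By A1 their second moments are bounded and uniformly continuous on compact sets. In particular $\E[\tilde s^2\mid U_c]$ is bounded, so \eqref{eq:ratio} gives $\E[(\varrho-1)^2\tilde s^2]=o(1)$. The information in such a cell is therefore at most
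\[
\E_{\beta_*,\alpha_*(z)}\big(\zeta^\top S_\beta+a(z)^\top S\big)^2+C\,1\{\chi_c(z)\ne1\}+o(1).
\]

For a general cell, the product rule writes $s$ and $\tilde s$ as sums of $O(n_c^k)$ terms. Each term is a bounded multiple of a product of at most $k$ scores of distinct observations, and has a bounded second moment given $U_c$. The information is thus $O(n_c^{2k})$. The count $n_c$ is binomial with mean $nQ_t(c)\le2nq_n\to0$, so
\[
\E\sum_cn_c^{2k}1\{n_c\ge2\}\le\sum_c\sum_{j\ge2}j^{2k}\frac{(nQ_t(c))^j}{j!}\lesssim\sum_c(nQ_t(c))^2\lesssim n^2q_n=o(n).
\]
The covariates themselves carry information $n(\E a_0^2+o(1))$. Adding the contributions, the Fisher information of $\bar P_t$ satisfies
\begin{equation}\label{eq:info}
\mathcal I_n(t)\le n\,(\mathsf A+C\eta+o(1)).
\end{equation}

\paragraph{Step 3: The target along the path.} The target $\tau(P_{t,U})=\sum_c\int_c\phi(\beta_t,\alpha_{t,U})\,dQ_t$ is a sum of independent terms, of sizes $O(Q_t(c))$. Its variance over $U$ is $O(q_n)=o(1/n)$. Let $\bar\tau(t)$ be its mean. The same integration by parts gives
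\begin{align}
\bar\tau'(t)&=\E\Big[a_0\phi+\zeta^\top\partial_\beta\phi+\sum_{|\gamma|=1}a_\gamma\partial_u^\gamma\phi+\sum_c\sum_{2\le|\gamma|\le k}a_\gamma(z_c)\chi_c^{|\gamma|}\partial_u^\gamma\phi\Big]+o(1)\notag\\
&=\mathsf B+O(\eta)+o(1),\label{eq:drift}
\end{align}
with the expectation under $P_*$.

If $k=1$, take $U=0$. The path is then an ordinary parametric submodel inside $\cN_\rho$, and \eqref{eq:info} and \eqref{eq:drift} follow directly from A1.

\paragraph{Step 4: Conclusion.} Draw $t$ from the prior of Lemma \ref{lem:vt}, and then draw $U$. The maximal risk over $\cN_\rho$ is at least the resulting Bayes risk. By Step 3, replacing $\tau(P_{t,U})$ by $\bar\tau(t)$ changes the root of the Bayes risk by $o(n^{-1/2})$. Hence
\[
\liminf_n\cR_n(\cN_\rho)\ge\frac{(|\mathsf B|-C\eta)_+^2}{\mathsf A+C\eta+\pi^2/(9T^2)}.
\]
Let $\eta\to0$ and $T\to\infty$, and use \eqref{eq:AB}. This proves i).

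If $V_k=\infty$, we may take $\mathsf B=1$ with $\mathsf A$ arbitrarily small, and then take $\eta$ arbitrarily small. The total variation distance between $\bar P_0$ and $\bar P_{t_0}$ is at most
\[
\tfrac12\int_0^{t_0}\mathcal I_n(t)^{1/2}\,dt\le\tfrac32T(\mathsf A+C\eta+o(1))^{1/2},
\]
which is then arbitrarily small. By \eqref{eq:drift}, $\bar\tau(t_0)-\bar\tau(0)\ge2.5\,T/\sqrt n$ for large $n$. Under either prior the target is within $o(n^{-1/2})$ of its mean, in probability. Consider the test that selects whichever of $\bar\tau(0)$ and $\bar\tau(t_0)$ is closer to $\widehat\tau$. Each of its error probabilities is at most $\sup_{\cN_\rho}P(\sqrt n|\widehat\tau-\tau|\ge T)+o(1)$. Their sum is at least one minus the total variation distance. This proves ii). \qed

\subsection{Theorem \ref{thm:upper}}\label{proof:upper}

All bounds are uniform over $\mathcal P$. By A1, A3 and the cutoff, the derivatives of $m(y;\cdot)$ up to order $J+2$ are bounded by an envelope $\bar m(y)\ge1$. Every moment of $\bar m$ is bounded uniformly over $\xi\in K$. Apply Lemma \ref{lem:weights} with $\ell=\lceil p\rceil-1$. By \eqref{eq:tuning} we have $\iota<1/2$ and
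\begin{equation}\label{eq:small}
\frac1n\sum_{i\in\cG}h_i^{(k+1)p}+N^{-(J+1)/2}+\frac{N\log n}n=o(n^{-1/2}).
\end{equation}

\paragraph{Step 1: Decomposition.} In Steps 1--3 we condition on the covariates, and treat each component of $m$ separately. Let $\mu(z)=\E_{\beta,\alpha(z)}W$ and $\mu_i=\mu(Z_i)$. As a smooth function of $\alpha$, the function $\mu$ has a bounded $p$-H\"older norm.

The errors $\varepsilon_{ij}=\widehat\mu_{ij}-\mu_i$, $j\le J$, are independent of each other and of $Y_i$. By Cauchy--Schwarz, $\sum_l|w_{ijl}|\lesssim1$, so these errors are bounded. Polynomial reproduction and Hoeffding's inequality give, for every fixed $q\ge1$,
\begin{equation}\label{eq:eps}
|\E\varepsilon_{ij}|\lesssim h_i^p,\qquad\big(\E|\varepsilon_{ij}-\E\varepsilon_{ij}|^q\big)^{1/q}\lesssim N^{-1/2}.
\end{equation}

Put
\[
F_i(x)=m(Y_i;\beta,H_\alpha(x))-m(Y_i;\beta,\alpha(Z_i)),\qquad g_i(x)=\E F_i(x).
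\]
The function $g_i$ has bounded derivatives up to order $J+1$. Since $H_\alpha(\mu_i)=\alpha(Z_i)$, equation \eqref{eq:orth} gives $g_i(x)=O(|x-\mu_i|^{k+1})$. So $g_i$ and its derivatives of order at most $k$ vanish at $\mu_i$.

With $\widehat\mu_i=(\widehat\mu_{i1},\dots,\widehat\mu_{iJ})$, define
\[
G_i=\cJ F_i(\widehat\mu_i),\qquad\bar G_i=\cJ g_i(\widehat\mu_i),\qquad\widetilde G_i=G_i-\bar G_i .
\]
Thus $\bar G_i$ is obtained from $G_i$ by integrating out $Y_i$. Because $\sum_Ac_A=1$,
\begin{equation}\label{eq:decomp}
\Psi_n(\beta)-\E_nm=\frac1n\sum_{i\in\cG}\bar G_i+\frac1n\sum_{i\in\cG}\widetilde G_i-\frac1n\sum_{i\notin\cG}m(Y_i;\beta,\alpha(Z_i)).
\end{equation}
The last term has $L^2$ norm $O(N/n)=o(n^{-1/2})$.

\paragraph{Step 2: The terms $\bar G_i$.} Expand $g_i$ around $\mu_i$ to order $J$. Only terms of degrees $j\in\{k+1,\dots,J\}$ occur. By Lemma \ref{lem:polar}, the operator $\cJ$ turns the term of degree $j$ into an average of multilinear forms in $j$ \emph{distinct} errors. These errors are independent, so the expectation is $O(h_i^{jp})$. The Taylor remainder contributes $O(\E\max_j|\varepsilon_{ij}|^{J+1})$. By \eqref{eq:eps},
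\[
|\E\bar G_i|\lesssim h_i^{(k+1)p}+N^{-(J+1)/2}.
\]
By \eqref{eq:small}, the first term in \eqref{eq:decomp} has mean $o(n^{-1/2})$.

Next, $|\bar G_i|\lesssim\max_j|\varepsilon_{ij}|^{k+1}$. Since $k\ge1$ and $h_i\le1$, this gives $\E\bar G_i^2\lesssim h_i^{(k+1)p}+N^{-2}$. Different groups of the same round use disjoint observations and are independent. Applying Cauchy--Schwarz within groups and across rounds,
\[
\V\Big[\sum_{i\in\cG}\bar G_i\Big]\lesssim N\log n\sum_{i\in\cG}\big(h_i^{(k+1)p}+N^{-2}\big)=o(n),
\]
by \eqref{eq:small} and because $\log n=o(N)$.

\paragraph{Step 3: The terms $\widetilde G_i$.} Let $\Delta_l$ be the identity minus the operator that integrates out $Y_l$. These operators are commuting orthogonal projections in $L^2$, and $\widetilde G_i=\Delta_iG_i$. For $i\ne l$ in $\cG$,
\[
\E[\widetilde G_i\widetilde G_l]=\E[(\Delta_lG_i)(\Delta_iG_l)]\le\tfrac12\E(\Delta_lG_i)^2+\tfrac12\E(\Delta_iG_l)^2 .
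\]
The function $F_i$ is Lipschitz with constant $O(\bar m(Y_i))$ and vanishes at $\mu_i$, and $W$ is bounded. Hence $\E G_i^2\lesssim h_i^{2p}+1/N$, and $\E(\Delta_lG_i)^2\lesssim\sum_jw_{ijl}^2$ for $l\ne i$. By Lemma \ref{lem:weights},
\[
\E\Big(\sum_{i\in\cG}\widetilde G_i\Big)^2\le\sum_{i\in\cG}\Big(\E G_i^2+\sum_{l\ne i}\E(\Delta_lG_i)^2\Big)\lesssim\sum_{i\in\cG}(h_i^{2p}+1/N)=o(n).
\]
The bounds in Steps 1--3 hold for every configuration of covariates in $\mathcal Z$. Unconditionally, therefore,
\begin{equation}\label{eq:oracle}
n\,\E|\Psi_n(\beta)-\E_nm|^2\to0 .
\end{equation}

\paragraph{Step 4: Estimating $\beta$.} Differentiating $\E_\xi m(Y;\xi)=(\phi(\xi),0)$ in $\beta$ shows that the expected Jacobian $\E\,\partial_\beta m$ has first row $v_k^\top$ and lower block $-I_k$. Consider
\[
|\widetilde\beta-\beta|,\qquad|\Psi_n(\beta)-(\tau,0)|,\qquad|\partial_\beta\Psi_n(\beta)-\E\,\partial_\beta m| .
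\]
Up to constants, each is at most the sum of three terms: the norm of a centered iid average with bounded moments, $n^{-1}\sum_{i\notin\cG}\bar m(Y_i)$, and $n^{-1}\sum_{i\in\cG}\bar m(Y_i)\max_j|\varepsilon_{ij}|$. By Rosenthal's inequality, \eqref{eq:eps} and Lemma \ref{lem:weights}, there is a $c>0$ such that each has $L^q$ norm $O(n^{-c})$ for every fixed $q$. The second derivatives of $\Psi_n$ are everywhere $O(\E_n\bar m)$.

Put $e_n=1/\log n$. Markov's inequality with a large $q$ gives an event $\Omega_n$ of probability $1-o(1/n)$ on which the three displayed quantities are at most $e_n^2$ and $\E_n\bar m$ is bounded. On this event $\partial_\beta\Psi_n=\E\,\partial_\beta m+O(e_n)$ throughout the ball of radius $2e_n$ around $\beta$.

On $\Omega_n$ and for large $n$, the map $\beta'\mapsto\beta'+I_k^{-1}\Psi_n^1(\beta')$ is a contraction of the closed ball of radius $e_n/2$ around $\beta$ into itself. So $\Psi_n^1$ has a zero within distance $e_n$ of $\widetilde\beta$. It follows that $\Psi_n^1(\widehat\beta)=0$ and $|\widehat\beta-\beta|\le2e_n$, and that the truncation of $\widehat\tau$ is inactive. Integrating the Jacobian along the segment from $\beta$ to $\widehat\beta$ gives
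\[
\widehat\beta-\beta=\big(I_k^{-1}+O(e_n)\big)\Psi_n^1(\beta),\qquad\widehat\tau=\Psi_n^0(\beta)+\big(v_k^\top I_k^{-1}+O(e_n)\big)\Psi_n^1(\beta).
\]
By \eqref{eq:oracle}, $\E|\Psi_n^1(\beta)|^2=O(1/n)$, and hence
\[
n\,\E\big[(\widehat\tau-\tau-\E_n\psi_k)^21_{\Omega_n}\big]\to0 .
\]
Finally, $\widehat\tau-\tau$ is bounded and $\E(\E_n\psi_k)^4=O(n^{-2})$. The complement of $\Omega_n$ therefore contributes $O\big(nP(\Omega_n^c)+P(\Omega_n^c)^{1/2}\big)\to0$. This proves the expansion. The remaining claims follow from \eqref{eq:closed} and the central limit theorem. \qed

\subsection{Theorem \ref{thm:black}}\label{proof:black}

For the lower bound, repeat Appendix \ref{proof:lower} with $\delta=\delta_n/2$. Since $Q_*$ has no atoms, the largest mass of a cube tends to zero with its side. We can therefore choose $h\to0$ with $nq_n\to0$, so that \eqref{eq:scales} holds. Because $t_0=o(\delta_n)$, every $P_{t,U}$ lies in $\cN_n^\infty$ for large $n$. The rest of that proof uses only \eqref{eq:scales}, and no smoothness of $\alpha_*$.

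For the upper bound, let $K\subset\Xi$ be a compact neighborhood of the values of $(\beta_*,\alpha_*)$. Use the estimator of Section \ref{sub:upper} with $\Psi_n(\beta')=\E_nm(Y;\beta',\alpha_*(Z))$ and $\widetilde\beta=\beta_*$. Under any $P\in\cN_n^\infty$, the difference $\Psi_n(\beta)-\E_nm$ is an iid average. It has mean $O(\delta_n^{k+1})$ by \eqref{eq:orth}, and variance $O(\delta_n^2/n)$. So \eqref{eq:oracle} holds.

The three quantities in Step 4 of Appendix \ref{proof:upper} now have $L^q$ norms $O(\delta_n+n^{-1/2})$, and $\delta_n=o(n^{-1/(2k+2)})$. The eigenvalues of $I_k$ are bounded away from zero on $\cN_n^\infty$ for large $n$, by A4 and continuity. That step therefore applies, and $n\,\E(\widehat\tau-\tau)^2-V_k(P)\to0$ uniformly on $\cN_n^\infty$. By \eqref{eq:closed}, $V_k(P)\to V_k(P_*)$ uniformly on these sets. \qed

\end{document}
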